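# The Value of Overspending in Online DR-Submodular Maximization with Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a long-term budget allows a better approximation ratio than the same budget imposed in every round. The setting is online monotone DR-submodular maximization with semi-bandit feedback and stochastic linear costs. Suppose that the utility has curvature at most $c$, and that the hard constraints allow an optimal action to be scaled by any factor in $[\mu,\nu]$, where $\mu\le1\le\nu$. We show that the optimal ratio is

$$1-\frac{c\,e^{\mu-1}}{1+\max\{c\mu,\ \mu-e^{\mu-\nu}\}}.$$

Overspending is therefore worthless up to a sharp threshold, and strictly useful beyond it. When the hard constraints are minimum service levels, a long-term budget raises the optimal ratio from $1/(1+c)$ to $1-c/2$. We also determine the price of this gain: with constraint violation $V$, the optimal regret is $\Theta(T/\sqrt V)$.

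## 1 Introduction

In online optimization with *long-term constraints*, a learner repeatedly chooses an action, earns a reward and pays a cost. The budget applies to the total cost over $T$ rounds, so a single round may exceed its share. For concave rewards, this relaxation is used to avoid projections or to cope with unknown costs [9, 19]. The approximation ratio is one with or without it.

DR-submodular rewards model diminishing returns and need not be concave. Here the ratio depends on where gradients can be observed. Gradients between the origin and the action give $1-1/e$ [20], whereas gradients inside a general convex set give only $1/2$ [7, 13]. Under *semi-bandit feedback* the learner sees a gradient only at the point it plays. Every restriction on actions is then also a restriction on information.

Nie, Aggarwal and Quinn [11] brought these ingredients together. Their learner has semi-bandit feedback, a long-term budget, and a hard constraint set $\mathcal K$ that may exclude the origin. In their examples the origin is excluded by minimum service levels or minimum purchases. Such a learner can never try spending less than the minimum, but it can occasionally try spending much more than the budget. This suggests a question:

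*Can the freedom to overspend make up for the missing origin?*

We answer it in terms of three parameters. The curvature $c\in(0,1]$ bounds how much marginal returns can fall, and $c=1$ imposes no restriction. The *spending band* $[\mu,\nu]$ records how far an optimal action can be scaled down and up within $\mathcal K$. A per-round budget corresponds to $\nu=1$. Define

$$\alpha^*(\mu,\nu,c)=1-\frac{c\,e^{\mu-1}}{1+\max\{c\mu,\ \mu-e^{\mu-\nu}\}}.\tag{1}$$

**Our Contributions:**

1. We give a semi-bandit algorithm whose $\alpha^*$-regret and constraint violation are both $\mathcal O(T^{2/3})$. If $\mu<1$, it attains every smaller ratio with regret $\mathcal O(\sqrt T)$ and violation $\tilde{\mathcal O}(\sqrt T)$.
2. We prove that $\alpha^*$ is optimal for all $\mu,\nu,c$. For any larger ratio, regret or violation stays linear for exponentially many rounds in the dimension, even with exact feedback and known costs.
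3. For $\mu$ equal or close to one, we find the optimal trade-off between regret and violation. At ratios strictly between $1/(1+c)$ and $\alpha^*(1,\nu,c)$, violation $V$ allows regret $\Theta\big(T/\sqrt{V+(1-\mu)T}\big)$. This holds for $V$ from order $\sqrt{T\log T}$ up to a constant fraction of $T$.

**Reading the ratio:** Overspending improves (1) exactly when $c<1$, $\mu>0$ and

$$\nu>\mu+\ln\frac1{(1-c)\mu}.$$

For example, take $c=1/2$ and $\mu=1$. The ratio stays at $2/3$ until one round may spend about $1.69$ times the per-round budget, and then rises towards $3/4$. Access to the origin would give about $0.816$, so overspending replaces the origin only in part. For $c=1$ it never helps. The ratio is then $1-e^{\mu-1}/(1+\mu)$, which interpolates between the two ratios $1/2$ and $1-1/e$ of [11].

Table 1: Guarantees for monotone DR-submodular utilities. A dash means that the work has no long-term constraint. The ratios in the last three rows cannot be raised above $\alpha^*$ (Theorem 2). For $c<1$, the trade-off in the last row is optimal (Theorem 3).

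| Reference | Region | Feedback | Approx. | Regret | Con. Viol. |
|---|---|---|---|---|---|
| [15, 16] | $\mathbf 0\in\mathcal K$ | full | $1-1/e$ | $\mathcal O(\sqrt T)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| [11] | general | semi | $1/2$ | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ |
| [12, 13] | general | semi | $1/(1+c)$ | $\mathcal O(\sqrt T)$ | – |
| [13] | $\mathbf 0\in\mathcal K$ | semi | $1-c/e$ | $\mathcal O(T^{2/3})$ | – |
| Corollary 1(a) | any band | semi | $\alpha^*$ | $\mathcal O(T^{2/3})$ | $\mathcal O(T^{2/3})$ |
| Corollary 1(b) | $\mu<1$ | semi | $\alpha^*-\varepsilon$ | $\mathcal O(\sqrt T)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| Corollary 1(c) | $\mathbf 1\in\mathcal K$ | semi | $1-c/2$ | $\mathcal O(T/\sqrt V)$ | $V$ |

## 2 Related Works

**Online DR-submodular Maximization with Long-Term Constraints.** Stochastic budgets were studied under full information in [15, 16], and under semi-bandit feedback in [11], whose model we use. These works recover the ratios known for hard constraints. They do not use the relaxation to improve the ratio.

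**Curvature and Restricted Queries.** The ratio $1/(1+c)$ goes back to Conforti and Cornuéjols [3] and was obtained for gradient ascent in [4]. Sviridenko, Vondrák and Ward [17] obtain the optimal $1-c/e$ for set functions by separating off the linear function of smallest marginal returns. We use the same decomposition. Infeasible queries are also known to help in communication models [5].

The closest work is that of Pedramfar and Aggarwal [13]. They settle the query form of a conjecture of [14] by showing that $1/(1+c)$ is optimal with feasible queries. They also show that $1-c/e$ is optimal when the origin is available, and they treat weakly DR-submodular functions, which we do not. Their two ratios are the cases $\mu=\nu=1$ and $\mu=0$ of (1). The remaining bands, the overspending threshold and the trade-off with violation are, to our knowledge, new.

**Techniques.** Exponentially weighted gradients along a ray come from non-oblivious search [6, 20]. The reduction to online gradient ascent [21] with occasional exploration follows [12], and we treat the unknown budget optimistically as in [1]. Our lower bounds hide a random set of coordinates, as in [10, 18, 13]. The rate $T/\sqrt V$ parallels label-efficient prediction [2], with overspending rounds in the role of labels.

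## 3 Preliminaries

### 3.1 Notations

The domain is $\mathcal X=[0,1]^n$, and $\mathbf 1$ is its largest point. We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for Euclidean projection, and $[u]_+=\max\{u,0\}$. The order $\preceq$ and the minimum $\wedge$ are coordinatewise.

### 3.2 DR-Submodular Functions

A continuously differentiable $f:\mathcal X\to\mathbb R_+$ is **monotone** if $\nabla f\succeq\mathbf 0$. It is **DR-submodular** if $\mathbf x\preceq\mathbf y$ implies $\nabla f(\mathbf x)\succeq\nabla f(\mathbf y)$, in which case it is concave along nonnegative directions. It has **curvature at most $c$** if $\nabla f(\mathbf x)\succeq(1-c)\nabla f(\mathbf y)$ for all $\mathbf x,\mathbf y$.

The analysis uses an extension of $f$ beyond $\mathcal X$.

**Lemma 1.** *Let $f$ be monotone and DR-submodular, and let $\boldsymbol\ell=\nabla f(\mathbf 1)$. For $\mathbf w\succeq\mathbf 0$, put $\tilde f(\mathbf w)=f(\mathbf w\wedge\mathbf 1)+\langle\boldsymbol\ell,\mathbf w-\mathbf w\wedge\mathbf 1\rangle$. For $\mathbf x\in\mathcal X$ and $\mathbf v,\mathbf w\succeq\mathbf 0$:*

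*(i) $\tilde f(\mathbf x+\mathbf v)-f(\mathbf x)\le\langle\nabla f(\mathbf x),\mathbf v\rangle$;*

*(ii) $\tilde f(\mathbf w+\mathbf v)-\tilde f(\mathbf w)\ge\langle\boldsymbol\ell,\mathbf v\rangle$;*

*(iii) $s\mapsto\tilde f(\mathbf w+s\mathbf v)$ is concave on $[0,\infty)$.*

*Proof.* The function $h=f-\langle\boldsymbol\ell,\cdot\rangle$ is monotone and DR-submodular, and $\tilde f(\mathbf w)=\langle\boldsymbol\ell,\mathbf w\rangle+h(\mathbf w\wedge\mathbf 1)$. This gives (ii). Since $\mathbf 0\preceq(\mathbf x+\mathbf v)\wedge\mathbf 1-\mathbf x\preceq\mathbf v$, the increment of $h$ in (i) is at most $\langle\nabla h(\mathbf x),\mathbf v\rangle$. For (iii), the right derivative of $h((\mathbf w+s\mathbf v)\wedge\mathbf 1)$ is the sum of $v_i\partial_ih$ over the coordinates still below one. Each term is nonnegative and nonincreasing in $s$, and the index set shrinks. $\square$

## 4 Problem Statement

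In round $t\in\{1,\dots,T\}$, where $T\ge2$, the learner plays $\mathbf x_t$ from a known set $\mathcal K\subseteq\mathcal X$. It then observes a reward $f_t(\mathbf x_t)$, a gradient estimate $\tilde\nabla f_t(\mathbf x_t)$ and a cost vector $\mathbf p_t$. The pairs $(f_t,\mathbf p_t)$ are i.i.d. with unknown means $(f,\mathbf p)$. The total budget is $bT$ with $b>0$, and we assume that $\mathcal K^*=\{\mathbf x\in\mathcal K:\langle\mathbf p,\mathbf x\rangle\le b\}$ is nonempty.

**Assumption 1.** $\mathcal K$ is compact and convex, has diameter at most $d$, and satisfies $\|\mathbf x\|\le r$ for all $\mathbf x\in\mathcal K$.

**Assumption 2.** $f$ is nonnegative, monotone and DR-submodular, with curvature at most $c\in(0,1]$.

**Assumption 3.** $\mathbf p_t\succeq\mathbf 0$, $\|\mathbf p_t\|\le\beta$ and $\|\tilde\nabla f_t(\mathbf x_t)\|\le G$. Given the past and the learner's choices in round $t$, the gradient estimate has mean $\nabla f(\mathbf x_t)$.

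**Assumption 4 (spending band).** Here $0\le\mu\le1\le\nu\le\infty$. Some maximizer $\mathbf x^*$ of $f$ over $\mathcal K^*$ satisfies $\mu\mathbf x^*\in\mathcal K$ and $\nu\mathbf x^*\in\mathcal K$. We use the convention $\infty\cdot\mathbf x=\mathbf 1$, so for $\nu=\infty$ the last condition reads $\mathbf 1\in\mathcal K$.

The parameters in these assumptions are known to the learner. Assumption 4 always holds with $\mu=\nu=1$, and it holds with $\mu=0$ if $\mathbf 0\in\mathcal K$. If $\mathcal K$ only imposes minimum requirements, it holds with $\mu=1$ and $\nu=\infty$. Enforcing the budget in every round replaces $\mathcal K$ by $\mathcal K^*$. This preserves $\mu$ and in general leaves only $\nu=1$.

**Definition 1.** The *$\alpha$-regret* and the *total constraint violation* are

$$R_T(\alpha)=\alpha Tf(\mathbf x^*)-\sum_{t=1}^Tf(\mathbf x_t),\qquad C_T=\sum_{t=1}^T\langle\mathbf p,\mathbf x_t\rangle-bT.$$

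## 5 A Probing Algorithm under Semi-bandit Feedback

The algorithm maintains a plan $\mathbf q_t$ in the compact convex set

$$\mathcal Q=\{\mathbf q\in\mathcal K:\mu\mathbf q\in\mathcal K,\ \nu\mathbf q\in\mathcal K\},$$

which contains $\mathbf x^*$. It usually plays the plan. Occasionally it *probes* by playing a random multiple of the plan, and only the gradients seen at probes are used.

To define the distribution of the multiple, put $D_y=e^{\mu-y}/(1+\mu)$ for $y\ge1$, with $D_\infty=0$. Note that $D_y\le1/2$. For finite $y$, let $\sigma_y$ be the measure on $[\mu,y]$ with density $e^{s-y}$ and an additional atom of mass $\mu D_y$ at $\mu$. Direct integration gives

$$\int d\sigma_y=1-D_y,\qquad\int s\,d\sigma_y(s)=y-1+D_y.\tag{2}$$

Formula (1) can be rewritten as

$$\alpha^*=1-D_1+D_1\theta,\qquad\theta=\max\Big\{\frac{1-c}{1+c\mu},\ 1-\frac c{1-D_\nu}\Big\}.\tag{3}$$

Define $\Lambda=\sigma_1+D_1\sigma'$, where $\sigma'$ is chosen as follows.

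- **Case A:** $\nu<\infty$ and the first term attains the maximum in (3). Then $\sigma'$ is an atom of mass $\theta$ at $\mu$.
- **Case B:** $\nu<\infty$ and the second term is larger. Then $\sigma'=\sigma_\nu/(1-D_\nu)$.
- **Case C:** $\nu=\infty$, so that $\theta=1-c$. Then $\sigma'$ is a unit atom at $\infty$.

The total mass $\omega$ of $\Lambda$ lies in $[1/2,1]$. By convexity, $s\mathbf q\in\mathcal K$ whenever $\mathbf q\in\mathcal Q$ and $s$ is in the support of $\Lambda$.

---

**Algorithm 1** Gradient Ascent with Spending Probes

1. **Input:** probabilities $\pi\ge1/T$ and $\pi'\ge0$ with $\pi+\pi'\le1$.
2. Set $\eta=(d/G)\sqrt{\pi/T}$ and $\gamma_t=\beta r(1+2\sqrt{\ln T})/\sqrt t$. Choose $\mathbf q_1\in\mathcal Q$.
3. **For** $t=1,\dots,T$:
   - With probability $\pi$, *probe*: draw $s\sim\Lambda/\omega$, play $\mathbf x_t=s\mathbf q_t$, and set $\mathbf v_t=\tilde\nabla f_t(\mathbf x_t)/\pi$.
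   - With probability $\pi'$, *save*: play $\mathbf x_t=\mu\mathbf q_t$ and set $\mathbf v_t=\mathbf 0$.
   - Otherwise play $\mathbf x_t=\mathbf q_t$ and set $\mathbf v_t=\mathbf 0$.
   - Let $\hat{\mathbf p}_t=\frac1t\sum_{i\le t}\mathbf p_i$ and $\mathcal Q_t=\{\mathbf q\in\mathcal Q:\langle\hat{\mathbf p}_t,\mathbf q\rangle\le b+\gamma_t\}$. If this set is empty, use $\mathcal Q_t=\mathcal Q$.
   - Update $\mathbf q_{t+1}=\Pi_{\mathcal Q_t}(\mathbf q_t+\eta\mathbf v_t)$.

---

The main step shows that the probed gradients control the shortfall of the plan.

**Lemma 2.** *For all $\mathbf q\in\mathcal Q$ and $\mathbf o\in\mathcal X$,*

$$\alpha^*f(\mathbf o)-f(\mathbf q)\le\int\langle\nabla f(s\mathbf q),\mathbf o-\mathbf q\rangle\,d\Lambda(s).$$

*Proof.* Subtracting $f(\mathbf 0)$ from $f$ can only increase the left side, so assume $f(\mathbf 0)=0$. Write

$$\phi(s)=f(s\mathbf q),\qquad\Psi(s)=\tilde f(s\mathbf q+\mathbf o),\qquad\Delta(s)=\langle\nabla f(s\mathbf q),\mathbf o-\mathbf q\rangle.$$

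Whenever $s$ is finite and $s\mathbf q\in\mathcal X$, Lemma 1(i) gives

$$\phi'(s)+\phi(s)\ge\Psi(s)-\Delta(s).\tag{4}$$

Concavity gives $\phi(\mu)\ge\mu\phi'(\mu)$, and hence $(1+\mu)\phi(\mu)\ge\mu(\Psi(\mu)-\Delta(\mu))$. Multiply (4) by $e^{s-y}$, integrate over $[\mu,y]$, and insert this bound on $\phi(\mu)$. For finite $y\ge1$ with $y\mathbf q\in\mathcal X$, we obtain $\phi(y)\ge\int(\Psi-\Delta)\,d\sigma_y$.

Suppose that a number $m$ satisfies

$$\Psi(s)\ge f(\mathbf o)+ms\qquad(0\le s\le y).\tag{5}$$

Then (2) yields

$$\phi(y)+\int\Delta\,d\sigma_y\ge(1-D_y)f(\mathbf o)+(y-1+D_y)m.\tag{6}$$

In each case we find an $m$ that satisfies (5) for $y=1$, and also

$$m+\int\Delta\,d\sigma'\ge\theta f(\mathbf o).\tag{7}$$

The lemma then follows by adding $D_1$ times (7) to (6) with $y=1$. We will use the following consequence of curvature:

$$\langle\boldsymbol\ell,\mathbf o\rangle\ge(1-c)\langle\nabla f(\mathbf 0),\mathbf o\rangle\ge(1-c)f(\mathbf o).\tag{8}$$

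*Case A.* Take $m=(1-c)\phi'(0)$. Since $m\le\langle\boldsymbol\ell,\mathbf q\rangle$, Lemma 1(ii) gives (5). By concavity and (4),

$$\phi'(0)+\Delta(\mu)\ge\Psi(\mu)-\phi(\mu)\ge f(\mathbf o)+\mu m-\mu\phi'(0).$$

Thus $(1+c\mu)\phi'(0)+\Delta(\mu)\ge f(\mathbf o)$. Multiplying by $\theta$ gives (7).

*Case B.* Take the chord slope $m=(\Psi(\nu)-f(\mathbf o))/\nu$. By Lemma 1(iii), (5) holds up to $y=\nu$. Lemma 1(ii) and (8) give

$$\phi(\nu)\le\Psi(\nu)-(1-c)f(\mathbf o)=cf(\mathbf o)+m\nu.$$

Substituting this into (6) with $y=\nu$, we get

$$(1-D_\nu)m+\int\Delta\,d\sigma_\nu\ge(1-D_\nu-c)f(\mathbf o).$$

Dividing by $1-D_\nu$ gives (7).

*Case C.* Take $m=\langle\boldsymbol\ell,\mathbf q\rangle$, so that (5) follows from Lemma 1(ii). Then $m+\Delta(\infty)=\langle\boldsymbol\ell,\mathbf o\rangle$, and (8) gives (7). $\square$

**Remark 1.** Case B explains the gain. The slope $m$ measures how much the plan adds on top of the comparator, and the worst instances have small $m$. A plan that also looks stationary at high spending must keep gaining value there. By curvature, the comparator still adds value on top of it. These two facts together force $m$ to be large.

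**Theorem 1.** *Let Assumptions 1–4 hold. Put $\zeta=(\pi+\pi')(1-\mu)$ and $V_T=6\beta r(1+2\sqrt{\ln T})\sqrt T$. Algorithm 1 satisfies*

$$\mathbb E\big[R_T((1-\zeta)\alpha^*)\big]\le2dG\sqrt{T/\pi},\qquad\mathbb E[C_T]\le\big(\pi\beta r-\pi'(1-\mu)b\big)T+V_T.$$

The proof is in Appendix A.

**Corollary 1.** *The following bounds hold in expectation.*

*(a) The $\alpha^*$-regret and the violation can both be made $\mathcal O(T^{2/3})$.*

*(b) For fixed $\mu<1$ and $\alpha<\alpha^*$, and large $T$, the $\alpha$-regret can be made $\mathcal O(\sqrt T)$ with violation at most $V_T$.*

*(c) For $\alpha\le\mu\alpha^*$ and $2V_T\le V\le T$, the $\alpha$-regret can be made $\mathcal O\big(T/\sqrt{V+(1-\mu)T}\big)$ with violation at most $V$. The constant depends only on $dG$, $\beta r$ and $b$.*

*Proof.* For (a), take $\pi=T^{-1/3}$ and $\pi'=0$. Passing from $(1-\zeta)\alpha^*$ to $\alpha^*$ costs at most $T^{2/3}f(\mathbf x^*)$. For (b), take a small constant $\pi$ and $\pi'=\pi\beta r/((1-\mu)b)$. For (c), take $\pi'=1/2$ and $\pi=\min\{1/2,\,(V/T+(1-\mu)b)/(2\beta r)\}$, so that $1-\zeta\ge\mu$. $\square$

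## 6 Matching Lower Bounds

All instances in this section have a known deterministic cost vector and $b=1$. The products $dG$ and $\beta r$ are bounded independently of the dimension and the horizon.

**Theorem 2.** *Fix $\mu,\nu,c$ and $\alpha>\alpha^*(\mu,\nu,c)$. There is $\kappa>0$ such that the following holds for arbitrarily large $n$ and all $T\le e^{\kappa n}$. For every randomized semi-bandit algorithm, some $n$-dimensional instance with exact feedback satisfies Assumptions 1–4 and has*

$$\mathbb E[R_T(\alpha)]+\big[\mathbb E[C_T]\big]_+\ge\kappa T.$$

In particular, regret and violation cannot both be bounded by $\mathrm{poly}(n)\,T^{1-\Omega(1)}$. Taking $c=\mu=1$ and $\nu=\infty$ shows that the ratio $1/2$ of [11] is optimal even when the only hard constraint on the cube is a minimum purchase.

**Theorem 3.** *Fix $\nu,c$ and $\alpha>1/(1+c)$. There is $\kappa>0$ such that the following holds for all $\mu\in[1-\kappa,1]$ and $1\le V\le\kappa T$. For every randomized semi-bandit algorithm, some instance of dimension $\mathcal O(\log T)$ satisfies Assumptions 1–4 and has*

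$$\mathbb E[C_T]>V\qquad\text{or}\qquad\mathbb E[R_T(\alpha)]\ge\frac{\kappa T}{\sqrt{V+(1-\mu)T}}.$$

Since $\alpha^*$ is continuous, this matches Corollary 1(c) whenever $1/(1+c)<\alpha<\alpha^*(1,\nu,c)$ and $\mu$ is close to one. For $\mu=1$, the match includes the upper endpoint of this range. The best common bound on regret and violation is then $\Theta(T^{2/3})$.

Both proofs use a function of two variables: the spending $a$ on a hidden set of coordinates, and the spending $s$ on the others. Subscripts denote partial derivatives.

**Lemma 3.** *Let $\alpha>\alpha^*(\mu,\nu,c)$. There are $\delta,\varepsilon>0$, a finite $L$ with $L=\nu$ if $\nu<\infty$, and $C^1$ functions $F$ on $\mathbb R_+^2$ and $\bar F$ on $\mathbb R_+$ with the following properties.*

*(i) $F$ is DR-submodular with curvature at most $c$, and $\bar F$ is concave. Both vanish at the origin, $0\le F_s\le F_a\le1$, and $0\le\bar F'\le1$.*

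*(ii) $\alpha F(1,0)\ge\bar F(1)+\varepsilon$.*

*(iii) If $a\le\delta$ and $\mu\le a+s\le\nu$, then $F(a,s)=\bar F(a+s)$ and $F_a=F_s=\bar F'(a+s)$. If $\nu=\infty$, these identities also hold when $a\le1$ and $a+s\ge L$.*

Appendices B to D prove the lemma and the two theorems.

## 7 Conclusions

Under semi-bandit feedback, a long-term budget lets the learner buy information that a per-round budget withholds. We determined the resulting approximation ratio for every spending band and curvature, and the trade-off between regret and violation when there is little room to save. For $\mu<1$, we have not shown that the rate $T^{2/3}$ at exactly $\alpha^*$ is optimal. The extension to weakly DR-submodular utilities also remains open.

## A Proof of Theorem 1

We have $\mathbb E\|\hat{\mathbf p}_t-\mathbf p\|\le\beta/\sqrt t$, and changing one sample changes this norm by at most $2\beta/t$. McDiarmid's inequality therefore gives $\mathbb P(r\|\hat{\mathbf p}_t-\mathbf p\|>\gamma_t)\le T^{-2}$. Let $\mathcal E$ be the event that $r\|\hat{\mathbf p}_t-\mathbf p\|\le\gamma_t$ for all $t$, so that $\mathbb P(\mathcal E^c)\le1/T$. On $\mathcal E$,

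$$\mathbf x^*\in\mathcal Q_t,\qquad\langle\mathbf p,\mathbf q_{t+1}\rangle\le b+2\gamma_t.\tag{9}$$

**Regret.** On $\mathcal E$, projection does not increase the distance to $\mathbf x^*$. Expanding $\|\mathbf q_t+\eta\mathbf v_t-\mathbf x^*\|^2$ and telescoping gives

$$\sum_t\langle\mathbf v_t,\mathbf x^*-\mathbf q_t\rangle\le\frac{d^2}{2\eta}+\frac\eta2\sum_t\|\mathbf v_t\|^2.$$

Outside $\mathcal E$, the left side is at most $TdG/\pi$. Since $\mathbb E\|\mathbf v_t\|^2\le G^2/\pi$ and $\pi\ge1/T$, its expectation is at most

$$dG\sqrt{T/\pi}+dG/\pi\le2dG\sqrt{T/\pi}.$$

Given the past, $\mathbf v_t$ has mean $\omega^{-1}\int\nabla f(s\mathbf q_t)\,d\Lambda(s)$. Lemma 2 and $\omega\le1$ now give

$$\alpha^*Tf(\mathbf x^*)-\sum_t\mathbb Ef(\mathbf q_t)\le2dG\sqrt{T/\pi}.\tag{10}$$

Every action satisfies $\mathbf x_t\succeq\mu\mathbf q_t$, so $f(\mathbf x_t)\ge\mu f(\mathbf q_t)$. Hence $\mathbb Ef(\mathbf x_t)\ge(1-\zeta)\mathbb Ef(\mathbf q_t)$. Multiplying (10) by $1-\zeta$ proves the regret bound.

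**Violation.** Every point of $\mathcal K$ costs between $0$ and $\beta r$. By (9),

$$\sum_t\mathbb E\langle\mathbf p,\mathbf q_t\rangle\le bT+2\sum_t\gamma_t+2\beta r\le bT+V_T,$$

where $2\beta r$ accounts for the first round and for $\mathcal E^c$. Given the past, the expected cost of $\mathbf x_t$ is at most $\pi\beta r+(1-\pi'(1-\mu))\langle\mathbf p,\mathbf q_t\rangle$. Summing over $t$ completes the proof. $\square$

## B Proof of Lemma 3

By (3), we can choose $m\in(\theta,1)$ with $\alpha>1-(1-m)D_1$. Let $\delta\in(0,1)$ be small and put $u=[\mu-\delta]_+$. Define

$$\chi(a)=\begin{cases}e^{-a},&a\le\delta,\\ e^{-\delta}(1+\delta-a),&a\ge\delta,\end{cases}\qquad\psi(s)=\begin{cases}e^{-u}(1+u-s),&s\le u,\\ e^{-s},&s\ge u.\end{cases}$$

Both functions are convex, decreasing and $C^1$. They satisfy

$$e^{-\delta}\le|\chi'|\le1,\qquad\chi\le|\chi'|,\qquad|\psi'|\le\min\{\psi,e^{-u}\}.\tag{11}$$

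Put $w=(1-m)/\psi(0)$ and $z=(1-\delta)e^{-\nu}$, so that $0\le z<\psi(0)$. Let $\tau=\delta e^{-\nu}/2$ if $\nu<\infty$, and $\tau=\delta/2$ otherwise. Define a convex function $H$ by $H(0)=0$ and $H'(t)=\min\{1,[t/\tau-1]_+\}$. It vanishes on $[0,\tau]$, has slope one on $[2\tau,\infty)$, and satisfies $|H(t)-t|\le\delta$ for $t\ge0$.

With $J(a,s)=[\chi(a)]_+[\psi(s)-z]_+$, set

$$F(a,s)=m(a+s)+wz(1-\chi(a))+w\big[H(J(0,0))-H(J(a,s))\big],$$

$$\bar F(y)=my+w\big[H(\psi(0))-H(\psi(y))\big].$$

**Property (i).** Since $H$ vanishes near zero, $F$ is $C^1$, with

$$F_a=m+w|\chi'|\big(z+H'(J)[\psi-z]_+\big),\qquad F_s=m+wH'(J)[\chi]_+|\psi'|.$$

Every factor is nonnegative and nonincreasing in both variables, so $F$ is monotone and DR-submodular. If $H'(J)=0$, then clearly $F_s\le F_a$. Otherwise $\chi>0$ and $\psi>z$, and (11) gives

$$H'(J)\chi|\psi'|\le|\chi'|H'(J)\psi\le|\chi'|\big(z+H'(J)(\psi-z)\big).$$

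So $F_s\le F_a$ everywhere. Moreover,

$$m+wze^{-\delta}\le F_a\le1,\qquad m\le F_s\le m+we^{-u}.$$

As $\delta\to0$, the lower bound on $F_a$ tends to $1-(1-m)(1-D_\nu)$. This exceeds $1-c$ because $m>1-c/(1-D_\nu)$. The upper bound on $F_s$ tends to $(1+m\mu)/(1+\mu)$. Its product with $1-c$ is below $m$ because $m>(1-c)/(1+c\mu)$. Hence $F$ has curvature at most $c$ for small $\delta$.

Finally, $H\circ\psi$ is convex and nonincreasing. So $\bar F$ is concave, with $0\le\bar F'\le m+w\psi(0)=1$.

**Property (ii).** As $\delta\to0$, we have $\chi(1)\to0$ and $\psi(0)\to(1+\mu)e^{-\mu}$. Thus $F(1,0)\to1$ and $\bar F(1)\to1-(1-m)D_1<\alpha$. Fix a sufficiently small $\delta$, and then $\varepsilon$.

**Property (iii).** Let $a\le\delta$ and $y=a+s\in[\mu,\nu]$. Then $s\ge u$, so $\chi=|\chi'|=e^{-a}$ and $\psi=|\psi'|=e^{-s}$.

If $\nu<\infty$, then $J=e^{-y}-ze^{-a}\ge e^{-\nu}-z=2\tau$. All arguments of $H$ in the two definitions lie where its slope is one. Substitution gives $F=\bar F=my+w(\psi(0)-e^{-y})$ and $F_a=F_s=\bar F'=m+we^{-y}$.

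If $\nu=\infty$, then $z=0$ and $J=e^{-y}=\psi(y)$, which gives the identities directly. In this case put $L=2+\ln(1/\tau)$. When $a\le1$ and $y\ge L$, both $J$ and $\psi(y)$ are at most $\tau$. Then $F=\bar F=my+wH(\psi(0))$, and all three derivatives equal $m$. $\square$

## C Proof of Theorem 2

**The instances.** Take $F,\bar F,\delta,\varepsilon,L$ from Lemma 3. Let $\bar\nu=\nu$ if $\nu<\infty$, and $\bar\nu=1$ otherwise. Fix an integer $j\ge2L/\delta$. For $n=jk$, put

$$\mathbf p=\frac{\bar\nu}k\mathbf 1,\qquad b=1,\qquad\mathcal K=\{\mathbf x\in[0,1]^n:\mu\le\langle\mathbf p,\mathbf x\rangle\le\nu\}.$$

For a uniformly random set $A$ of $k$ coordinates, write

$$y(\mathbf x)=\langle\mathbf p,\mathbf x\rangle,\qquad a(\mathbf x)=\sum_{i\in A}p_ix_i,\qquad f_A=F(a,y-a),\qquad f_0=\bar F(y).$$

Lemma 3(i) gives Assumption 2 for $f_A$. It also gives $F(a,s)\le F(a+s,0)$, so $\mathbf x^*=\mathbf 1_A/\bar\nu$ is optimal in $\mathcal K^*$, with value $F(1,0)$. This point satisfies Assumption 4.

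Let $M=j\bar\nu$. Both $f_A$ and $f_0$ take values in $[0,y]\subseteq[0,M]$, and their gradients lie between $\mathbf 0$ and $\mathbf p$. We may take $d=r=\sqrt n$ and $G=\beta=\|\mathbf p\|$, so that $dG=\beta r=M$.

Call $\mathbf x$ a *hit* if $y(\mathbf x)\le L$ and $a(\mathbf x)>\delta$. For fixed $\mathbf x$ with $y(\mathbf x)\le L$, the mean of $a(\mathbf x)$ is $y(\mathbf x)/j\le\delta/2$. Hoeffding's inequality for sampling without replacement [8] says that the average of $k$ draws from numbers in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-2kt^2}$. Hence

$$\mathbb P(\mathbf x\text{ is a hit})\le e^{-\kappa_1n},\qquad\kappa_1=\frac{\delta^2}{2j\bar\nu^2}.\tag{12}$$

**The bound.** We always have $a\le\bar\nu$. By Lemma 3(iii), $f_A$ and $f_0$ therefore agree in value and gradient at every point of $\mathcal K$ that is not a hit. Run the algorithm on both functions with the same random bits. The runs coincide up to and including the first hit, and the run on $f_0$ is independent of $A$. So a hit occurs with probability at most $Te^{-\kappa_1n}$.

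Consider the quantity $f_A(\mathbf x)-\bar F'(1)(y(\mathbf x)-1)$. It is always at most $M$. Away from hits it is at most $\bar F(1)$, by concavity of $\bar F$. Summing over rounds and averaging over $A$, Lemma 3(ii) gives

$$\mathbb E[R_T(\alpha)]+\bar F'(1)\,\mathbb E[C_T]\ge\big(\varepsilon-MTe^{-\kappa_1n}\big)T.$$

For large $n$ and $T\le e^{\kappa_1n/2}$, the right side is at least $\varepsilon T/2$. Some fixed $A$ satisfies the same inequality. Since $0\le\bar F'(1)\le1$, the theorem follows with $\kappa=\min\{\varepsilon,\kappa_1\}/2$. $\square$

## D Proof of Theorem 3

Since $\alpha^*(1,1,c)=1/(1+c)$, continuity gives $\mu_0<1<\nu_0<\infty$ with $\alpha>\alpha^*(\mu_0,\nu_0,c)$. Apply Lemma 3 to the band $[\mu_0,\nu_0]$, so that $L=\nu_0$. Build the instances of Appendix C from this $F$, but define $\bar\nu$ and $\mathcal K$ using the actual band $[\mu,\nu]$, where $\mu\ge\mu_0$. The properties of the instances and the bound (12) are unchanged. Now $f_A$ and $f_0$ agree in value and gradient on $\mathcal K$, except at hits and at *expensive* actions, meaning those with $y>\nu_0$.

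Put $U=V+(1-\mu)T$ and $\lambda=\lambda_0/\sqrt U$, where the constant $\lambda_0\le1/2$ is chosen below. The utility is $\lambda f_A$. At $\mathbf x$, the observed reward is $\pm M$ with mean $\lambda f_A(\mathbf x)$. The $i$th coordinate of the gradient estimate is $\pm p_i$ with mean $\lambda\partial_if_A(\mathbf x)$. The $n+1$ signs are obtained by thresholding fresh independent uniform variables, so Assumption 3 holds.

Suppose that $\mathbb E[C_T]\le V$ for every $A$, since otherwise we are done. Write $y_t=y(\mathbf x_t)$. Since $[y_t-1]_+\le y_t-\mu$,

$$\mathbb E\sum_t[y_t-1]_+\le U.\tag{13}$$

In particular, the expected number of expensive rounds is at most $U/(\nu_0-1)$.

**Hits are unlikely.** Stop the transcript at the first hit, recording that action but not its feedback. Let $P$ be the joint law of $A$ and this transcript. Let $P_0$ be the corresponding law when feedback is generated from $\lambda f_0$.

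Two random signs with means $t,t'\in[0,\lambda]$ have Kullback–Leibler divergence at most $(t-t')^2/(1-t'^2)\le2\lambda^2$. Before the first hit, the feedback laws differ only in expensive rounds. The chain rule therefore gives

$$\mathrm{KL}(P\|P_0)\le4n\lambda^2\frac U{\nu_0-1}=\frac{4n\lambda_0^2}{\nu_0-1}.$$

Choose the smallest $n=jk$ with $\kappa_1n\ge\max\{2\ln T,\,16/\varepsilon\}$. By (12), $P_0(\text{hit})\le e^{-\kappa_1n/2}$. Data processing gives $P(E)\ln(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\ln2$ for every event $E$. Hence, for a sufficiently small constant $\lambda_0$,

$$P(\text{hit})\le\frac{8\lambda_0^2}{\kappa_1(\nu_0-1)}+\frac{2\ln2}{\kappa_1n}\le\frac\varepsilon4.$$

**Regret.** There are three kinds of rounds.

- In an expensive round, $f_A(\mathbf x_t)\le y_t\le\frac{\nu_0}{\nu_0-1}[y_t-1]_+$.
- At a hit, $f_A(\mathbf x_t)\le1+[y_t-1]_+$.
- In any other round, $f_A(\mathbf x_t)=\bar F(y_t)\le\bar F(1)+[y_t-1]_+$.

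Average over $A$ and use (13) and Lemma 3(ii) to get

$$\mathbb E[R_T(\alpha)]\ge\lambda\Big(\varepsilon T-\frac\varepsilon4T-\frac{\nu_0}{\nu_0-1}U\Big).$$

Take $\kappa=\min\{1-\mu_0,\ \varepsilon(\nu_0-1)/(8\nu_0),\ \lambda_0\varepsilon/2\}$. Then $U\le2\kappa T$, so the right side is at least $\lambda\varepsilon T/2\ge\kappa T/\sqrt U$. Some fixed $A$ attains this bound. $\square$
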